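\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ATT}{\mathrm{ATT}_t}
\newcommand{\hATT}{\widehat{\mathrm{ATT}}_t}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Specification-Free Causal Inference in Any Latent Dimension:\\
The Sharp Exponent for the Pre-Treatment History}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
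\maketitle

\begin{abstract}
We study the average treatment effect on the treated (ATT) in a panel of $N$ units with $T_0$ pre-treatment periods, where outcomes and selection are unknown Lipschitz functions of a $d$-dimensional latent confounder. Deaner, Hsiang and Zeleneev obtain efficient $\sqrt N$-inference in this model when $d=1$ and $T_0\gg N^{1/2}\log N$. We propose an estimator that stratifies units by latent similarity and then balances the remaining history by a ridge regression with the diagonal of the Gram matrix deleted. It is efficient under their conditions. If the law of the post-treatment time factor is contiguous to the average pre-treatment law, as it is under stationarity, the estimator is efficient for every $d$ once $T_0$ exceeds $N^{\max\{1/3,\,1-4/d\}}$ by a logarithmic factor. This exponent is sharp for every $d$: below it, no estimator is uniformly $\sqrt N$-consistent, even with i.i.d.\ time factors. The procedure does not use knowledge of $d$.

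\medskip
\noindent\textbf{Keywords:} panel data, nonlinear factor models, balancing weights, semiparametric efficiency, minimax lower bounds
\end{abstract}

\section{Introduction}

A long record of pre-treatment outcomes can stand in for confounders that are never observed. \citet{DHZ}, henceforth DHZ, make this precise for the model
\begin{equation}\label{eq:model}
Y_{i,s}(0)=\mu(\alpha_i,\lambda_s)+u_{i,s},
\end{equation}
in which the unit factor $\alpha_i\in\mathbb R^d$ and the time factor $\lambda_s$ are latent, and the unknown function $\mu$ is only Lipschitz in its first argument. They show that the ATT in a post-treatment period $t$ can be estimated with the same asymptotic precision as if $\alpha_i$ were observed. Their guarantee needs a scalar confounder and a history that grows faster than $N^{1/2}\log N$.

Better matching cannot move these limits far. Ignoring logarithms, units can be matched up to a latent distance $h=N^{-1/d}+T_0^{-1/2}$, and a doubly robust comparison at this resolution has a bias of order $h^2$. This is negligible only if $d\le3$ and $T_0\gg N^{1/2}$. If the period-$t$ shock may be unlike anything in the past, then $\sqrt N$-estimation is in fact impossible when $d\ge5$ or $T_0\ll N^{1/2}/\log N$ (Remark~\ref{rem:drop}).

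We show that both barriers fall when the period-$t$ shock is of a kind that could have occurred before. We call this condition \emph{time overlap}. It holds when the time factors are identically distributed, and it adds no smoothness or rank restriction on $\mu$. Under time overlap, the bias that matching leaves in period $t$ can be predicted from placebo estimates in earlier periods. Our estimator uses this to reduce the bias from $h^2$ to $h^2/\sqrt{T_0}$, up to a logarithm and a term that is $o_p(N^{-1/2})$, without raising the asymptotic variance. The conditions for efficient inference then compare as follows, with logarithms omitted.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & Time overlap & Latent dimension & History required\\
\midrule
DHZ, Theorems 1--2 & not assumed & $d=1$ & $N^{1/2}$\\
Theorem~\ref{thm:clt}(a) & not assumed & $d\le3$ & $N^{1/2}$\\
Theorem~\ref{thm:clt}(b) & assumed & $d\le6$ & $N^{1/3}$\\
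Theorem~\ref{thm:clt}(b) & assumed & every $d\ge7$ & $N^{1-4/d}$\\
\bottomrule
\end{tabular}
\end{center}

A single estimator delivers the last three rows, without being told $d$ or whether time overlap holds. The last two rows are our main contribution, together with Theorem~\ref{thm:lower}, which shows that their exponents cannot be improved.

\bigskip
\noindent\textbf{Related literature}\quad
We work in the framework of DHZ and, like them, use the pseudo-distance of \citet{ZLZ}. \citet{Zhang} extends their approach to selection on lagged outcomes, which we do not cover. That paper also weakens the dimension restriction through undersmoothing and the double cross-fitting of \citet{NR}. Our part (a) is a gain of the same kind, and we include it to show that nothing is lost when time overlap fails. Arguments that use only Lipschitz continuity of the period-$t$ regression functions cannot reach $d\ge5$, even with observed confounders \citep{RTLV}. \citet{Feng} handles multivariate confounders by local principal components under higher-order smoothness. \citet{AI} assume stationary time factors and prove identification and consistency, without a limit distribution.

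Our second step is a version of the ridge augmentation of \citet{BFR}, applied within strata. \citet{AH} analyze synthetic control with many treated units and selection on unobservables, and \citet{IV} exploit randomness of the factors in high-rank models. Noise in past outcomes is known to act as an unwanted penalty on synthetic control weights \citep{FP,Hirshberg}; see \citet{KLS} for a related effect in ridge regression. We remove this penalty by deleting a diagonal, a device borrowed from jackknife instrumental variables \citep{AIK} and spectral methods \citep{AFW}. Our strata follow the threshold blocking of \citet{HSS}. The lower bound combines a weak factor with two standard perturbations: fast oscillations, as in deconvolution \citep{Fan}, and bumps with random signs, as in \citet{RTLV}. To our knowledge, the bias bound $h^2/\sqrt{T_0}$ and the resulting sharp exponent are new.

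\bigskip
Section~\ref{sec:setup} describes the model and the estimator, and Section~\ref{sec:theory} states the results. Proofs are in Appendix~\ref{app}.

\section{Setup and Proposed Method}\label{sec:setup}
\subsection{Setup}

We observe outcomes $Y_{i,s}$ for units $i=1,\dots,N$ in periods $s=1,\dots,T_0$, when nobody is treated, and in a period $t>T_0$. Let $w_i\in\{0,1\}$ indicate that unit $i$ is treated by period $t$, and let $N_1=\sum_iw_i$. Untreated potential outcomes follow \eqref{eq:model}, and
\[
\E[u_{i,s}\mid\alpha_i,\lambda_s]=0,\qquad
\E[w_i\mid\alpha_i,\lambda_t]=p(\alpha_i).
\]
We write $p_i=p(\alpha_i)$, $\bar p=\E[p_i]$ and $\mu_{i,t}=\mu(\alpha_i,\lambda_t)$.

\begin{assumption}[No anticipation and latent unconfoundedness]\label{as:id}
$Y_{i,s}=Y_{i,s}(0)$ whenever unit $i$ is untreated in period $s$. Given $(\alpha_i,\lambda_t)$, $Y_{i,t}(0)$ is independent of $w_i$.
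\end{assumption}

Let $\E_t$ denote expectation given $\lambda_t$. The target is $\ATT=\E_t[Y_{i,t}-Y_{i,t}(0)\mid w_i=1]$, understood not to depend on $i$. If $\alpha_i$ were observed, its efficient influence function \citep{Hahn} and variance bound would be
\begin{equation}\label{eq:psi}
\psi_i=\frac{a_i^\circ(Y_{i,t}-\mu_{i,t})-w_i\ATT}{\bar p},\qquad
V_t=\E_t[\psi_i^2],\qquad\text{where } a_i^\circ=w_i-(1-w_i)\frac{p_i}{1-p_i}.
\end{equation}
These are the score and the variance in Theorem 2 of DHZ.

\subsection{Proposed method}

The estimator is a weighted sum of period-$t$ outcomes. Half of the history sorts the units into small cells, and the other half adjusts the weights of the controls within each cell. For a square matrix $S$, let $\off(S)=S-\diag(S)$ be $S$ with its diagonal set to zero.

\begin{algo}[Stratification followed by off-diagonal balancing]\label{alg}
Let $k=\lceil\log^2N\rceil$. Ties and arbitrary choices are resolved by index.
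\begin{enumerate}[leftmargin=*]
\item Assign each period $s\le T_0$ to $\mathcal T_1$ or $\mathcal T_2$ by an independent fair coin.

\item Compute
\[
\hat d_{i,j}=\frac2{T_0}\max_{l\notin\{i,j\}}\Big|\sum_{s\in\mathcal T_1}Y_{l,s}(Y_{i,s}-Y_{j,s})\Big|.
\]
Let $\mathcal N_i$ consist of $i$ and its $k-1$ nearest other units under $\hat d$, and put
$\hat h=\max_i\max_{j\in\mathcal N_i}\hat d_{i,j}+\sqrt{(\log N)/T_0}$.

\item Select a maximal disjoint subfamily of $\{\mathcal N_i\}$. Attach each uncovered unit $j$ to a selected set that meets $\mathcal N_j$. Cut every resulting group into \emph{cells} of between $k$ and $2k$ units.

\item Let cell $\cC$ contain $n_{1,\cC}$ treated units and $n_{0,\cC}$ controls. For $i\in\cC$ put
$a_i^0=w_i-(1-w_i)n_{1,\cC}/n_{0,\cC}$, or $a_i^0=0$ if $n_{0,\cC}=0$. Let $Q$ be the orthogonal projection on $\mathbb R^N$ that sets treated coordinates to zero and subtracts from each control coordinate the control mean of its cell.

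\item With $\bY=(Y_{i,s})_{i\le N,\,s\in\mathcal T_2}$, compute
\begin{gather*}
y=\frac{\bY'a^0}N,\qquad G=\off\Big(\frac{\bY'Q\bY}N\Big),\qquad
\rho=\frac{T_0}{N\hat h^2\sqrt{\log N}}+\hat h^2\log N,\\
b=(G+\rho I)^{-1}y,\qquad \hat a=a^0-Q\bY b.
\end{gather*}

\item Let $\hat\mu_i$ be the mean period-$t$ outcome of the controls in the cell of $i$. Return
\[
\hATT=\frac1{N_1}\sum_{i=1}^N\hat a_iY_{i,t},\qquad
\hat V_t=\frac N{N_1^2}\sum_{i=1}^N\Big(\hat a_i(Y_{i,t}-\hat\mu_i)-w_i\hATT\Big)^2,
\]
and the interval $\hATT\pm z_{1-\zeta/2}(\hat V_t/N)^{1/2}$, where $z_{1-\zeta/2}$ is the standard normal quantile.
\end{enumerate}
\end{algo}

Under our assumptions all steps are well defined with probability approaching one. On the remaining event the output may be arbitrary.

Up to scale, $y$ collects the placebo estimates that the stratification weights $a^0$ produce in the periods $\mathcal T_2$. Step 5 shrinks these placebo estimates while keeping the total weight of each cell at zero. Deleting the diagonal is important. The diagonal contains the residual variances and would act as a penalty of order one, whereas the shortest admissible histories call for $\rho\to0$. Deletion removes this penalty under any pattern of heteroskedasticity.

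\section{Large Sample Theory}\label{sec:theory}

Limits are taken as $N\to\infty$. The periods $T_0$ and $t$, the functions $\mu$ and $p$, and all distributions may depend on $N$. The dimension $d$ and the positive constants $\underline c,\bar c,\epsilon$ below do not. Let $\pi_s$ be the law of $\lambda_s$, and let $\bar\pi=T_0^{-1}\sum_{s\le T_0}\pi_s$.

\subsection{First-stage rates of convergence}

\begin{assumption}[Model and latent factors]\label{as:model}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item All unit and time factors are mutually independent. The $\alpha_i$ have a common law with support $\mathcal A\subset\mathbb R^d$, and $\underline cx^d\le\Prob(\|\alpha_i-\alpha\|\le x)\le\bar cx^d$ for $\alpha\in\mathcal A$ and $0<x\le\underline c$.
\item $\underline c\le p(\alpha)\le1-\underline c$ on $\mathcal A$.
\item Given all factors, the residuals $u_{i,s}$ with $s\le T_0$ and the pairs $(u_{i,t},w_i)$ are mutually independent. The conditional law of each depends only on the factors of its own unit and period. Every residual satisfies $\E[e^{xu_{i,s}}\mid\alpha_i,\lambda_s]\le e^{\bar cx^2}$ for all real $x$.
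\item $|\mu|\le\bar c$, and $p$ and all the functions $\mu(\cdot,\lambda)$ are $\bar c$-Lipschitz on $\mathcal A$.
\item Let $\kappa(\alpha,\alpha')=\int\mu(\alpha,\lambda)\mu(\alpha',\lambda)\,\mathrm d\bar\pi(\lambda)$. For large $N$ and all $\alpha',\alpha''\in\mathcal A$,
\[
\sup_{\alpha\in\mathcal A}|\kappa(\alpha,\alpha')-\kappa(\alpha,\alpha'')|\ge\underline c\,\|\alpha'-\alpha''\|.
\]
\end{enumerate}
\end{assumption}

Assumptions~\ref{as:id} and \ref{as:model} follow from Assumptions 1--4 of DHZ. In particular, (iii) is obtained by applying their Assumption 4(iii) period by period, and (v) is the conclusion of their Lemma A.2. The next condition is our only addition, and it is imposed only where stated.

\begin{assumption}[Time overlap]\label{as:time}
For every sequence of measurable sets $\Lambda_N$, $\bar\pi(\Lambda_N)\to0$ implies $\pi_t(\Lambda_N)\to0$.
\end{assumption}

That is, $\pi_t$ is contiguous to $\bar\pi$. This holds for identically distributed time factors and, more generally, if $\pi_t\le C\bar\pi$, as with a fixed seasonal cycle. It also allows a break at $T_0$ from one fixed law to another that is absolutely continuous with respect to the first. It excludes a factor that trends into new territory. The condition gives no information about which past periods resemble period $t$, and $\mu$ need not be continuous in $\lambda$.

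The bias of the estimator is governed by the imbalance $B_t=N^{-1}\sum_i\hat a_i\mu_{i,t}$. We bound it in terms of the matching resolution
\[
h=\Big(\frac kN\Big)^{1/d}+\Big(\frac{\log N}{T_0}\Big)^{1/2}.
\]

\begin{theorem}[Rates of convergence]\label{thm:rate}
Let Assumptions~\ref{as:id} and \ref{as:model} hold, and let $T_0\ge\log^4N$. Then
\[
\frac1N\sum_{i=1}^N(\hat a_i-a_i^\circ)^2=o_p(1)\qquad\text{and}\qquad B_t=o_p(N^{-1/2})+O_p(h^2).
\]
If Assumption~\ref{as:time} also holds, then
\[
B_t=o_p(N^{-1/2})+O_p\Big(h^2\sqrt{\frac{\log N}{T_0}}\Big).
\]
\end{theorem}

The gain can be explained informally as follows. After stratification, the bias in any period is close to an inner product of two vectors of length $O(h)$. One describes selection within cells and is the same in every period. The other describes the within-cell variation of that period's mean outcome, so its second-moment matrix has trace $O(h^2)$. Directions with eigenvalues well above $h^2/T_0$ show up in the history and can be balanced. The remaining directions contribute about $h\cdot h/\sqrt{T_0}$. The difficulty is that the directions to be balanced can be far too weak for individual loadings to be estimated. The proof therefore controls the imbalance directly.

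\subsection{Asymptotic normality}

We use the same conditions on the score as DHZ.

\begin{assumption}[Score]\label{as:score}
Given $\lambda_t$, the $\psi_i$ are i.i.d. Moreover, $V_t\ge\underline c$ and $\E|\psi_i|^{2+\epsilon}\le\bar c$.
\end{assumption}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let Assumptions~\ref{as:id}, \ref{as:model} and \ref{as:score} hold. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $d\le3$ and $N^{1/2}\log N=o(T_0)$; or
\item $d\ge1$ is arbitrary, Assumption~\ref{as:time} holds, and
\begin{equation}\label{eq:history}
N^{1/3}\log N+N^{1-4/d}(\log N)^{1+8/d}=o(T_0).
\end{equation}
\end{enumerate}
Then $\sqrt N(\hATT-\ATT)=N^{-1/2}\sum_i\psi_i+o_p(1)$, $\hat V_t/V_t\to_p1$, and
\[
\sqrt{N/\hat V_t}\,\big(\hATT-\ATT\big)\ \to_d\ N(0,1).
\]
\end{theorem}

\begin{remark}[Efficiency and scope]
The estimator attains the variance bound \eqref{eq:psi} for observed confounders, and its interval has asymptotic coverage $1-\zeta$. The estimand is conditional on $\lambda_t$, but probabilities are computed over $\lambda_t$ as well, so part (b) is not uniform over the values of $\lambda_t$. As with other ridge-augmented estimators, the weights may extrapolate. The choices of $k$ and $\rho$ are made for the asymptotic theory, and we do not study finite-sample tuning.
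\end{remark}

\subsection{Sharpness of the history requirement}

Let $\mathcal P_N$ be the class of models with $t=T_0+1$ and i.i.d.\ time factors that satisfy Assumptions~\ref{as:id}, \ref{as:model} and \ref{as:score} at sample size $N$ with given constants. Time overlap is automatic in this class.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d\ge1$ and $\epsilon>0$, and let $\underline c$ be small enough and $\bar c$ large enough. Suppose that
\[
T_0=o\big(N^{1/3}(\log N)^{-2/3}\big)\qquad\text{or}\qquad T_0=o\big(N^{1-4/d}\big).
\]
Then there is a sequence $M_N\to\infty$ such that
\[
\liminf_{N\to\infty}\ \inf_{\tilde\tau}\ \sup_{\Prob\in\mathcal P_N}
\Prob\big(\sqrt N\,|\tilde\tau-\ATT|\ge M_N\big)\ge\frac13,
\]
where the infimum is over all estimators.
\end{theorem}

Theorem~\ref{thm:clt}(b) holds along every sequence of models from $\mathcal P_N$, and hence uniformly over the class. The two theorems therefore identify $\max\{1/3,\,1-4/d\}$ as the exact exponent, both for $\sqrt N$-consistency and for efficient inference. A logarithmic gap remains. We do not claim that the rate in Theorem~\ref{thm:rate} is optimal below the threshold.

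\begin{remark}[Time overlap cannot be dropped]\label{rem:drop}
If $\pi_t$ is left unrestricted, the conclusion of Theorem~\ref{thm:lower} holds whenever $T_0=o(N^{1/2}/\log N)$, and for every $T_0$ when $d\ge5$. The second case is the obstruction found by \citet{RTLV}. Both cases are verified at the end of Appendix~\ref{app:lower}.
\end{remark}

\appendix
\section{Proofs}\label{app}

Throughout, $N$ is large, $c$ and $C$ are positive constants that do not depend on $N$, and ``w.p.a.1'' means with probability approaching one. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Put
\[
L=\log N,\quad h_1=(k/N)^{1/d},\quad h_2=\sqrt{L/T_0},\quad \nu=\sqrt{T_0/N},\quad
\bmu(\lambda)=(\mu(\alpha_i,\lambda))_{i\le N}.
\]
Split $\bY=M+U$ into means and residuals, and define
\[
F=\frac{QM}{\sqrt N},\qquad E=\frac{QU}{\sqrt N},\qquad
f(\lambda)=\frac{Q\bmu(\lambda)}{\sqrt N},\qquad
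K_\pi=\int f(\lambda)f(\lambda)'\,\mathrm d\pi(\lambda).
\]
The columns of $F$ are $f(\lambda_s)$, $s\in\mathcal T_2$.

Let $\mathcal G_0$ be generated by the unit factors, the pre-treatment time factors, the coins and the outcomes in $\mathcal T_1$. Adding the treatments gives $\mathcal G$, and further adding $\bY$ gives $\mathcal F$. Assumptions~\ref{as:id} and \ref{as:model} have three consequences that we use repeatedly.
\begin{itemize}
\item The cells and $\rho$ are $\mathcal G_0$-measurable. Given $\mathcal G_0$, the $w_i$ are independent Bernoulli$(p_i)$.
\item Given $\mathcal G$, the entries of $U$ are independent, centered and uniformly sub-Gaussian.
\item The vector $\hat a$ is $\mathcal F$-measurable, and $\lambda_t$ is independent of $\mathcal F$. Given $(\mathcal F,\lambda_t)$, the $u_{i,t}$ are independent and centered, with bounded variances.
\end{itemize}
The concentration inequalities (C1)--(C3) are stated in Appendix~\ref{app:conc}.

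\subsection{Supporting Lemmas}

The four lemmas assume the conditions of the first part of Theorem~\ref{thm:rate}.

\begin{lemma}[Cells]\label{lem:cells}
There is a constant $C_0$ such that the following hold w.p.a.1.
\begin{enumerate}[label=(\roman*)]
\item $ch\le\hat h\le Ch$, and $\|\alpha_i-\alpha_j\|\le C_0h$ whenever $i$ and $j$ share a cell.
\item Every cell has at least $ck$ controls, and $\max_i|a_i^0-a_i^\circ|\le C(h+L^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=(2/\underline c)^{1/d}h_1$. By Assumption~\ref{as:model}(i), a maximal $x$-separated subset of $\mathcal A$ has at most $N$ points, and the ball of radius $x$ around each point contains at least $2k$ units in expectation. By the binomial Chernoff bound, all these balls contain at least $k$ units with probability at least $1-Ne^{-k/4}$. So, w.p.a.1,
\begin{equation}\label{eq:dense}
\text{every $\alpha\in\mathcal A$ has at least $k$ units within distance $Ch_1$.}
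\end{equation}

Given the unit factors, for $l\ne i$ the variables $2\cdot\mathbf 1\{s\in\mathcal T_1\}Y_{l,s}Y_{i,s}$, $s\le T_0$, are independent and uniformly sub-exponential. Their means average to $\kappa(\alpha_l,\alpha_i)$. Put $\phi_{i,j}=\kappa(\cdot,\alpha_i)-\kappa(\cdot,\alpha_j)$. By (C1) and a union bound, w.p.a.1,
\[
\max_{i,j}\Big|\hat d_{i,j}-\max_{l\notin\{i,j\}}|\phi_{i,j}(\alpha_l)|\Big|\le Ch_2.
\]
By Assumption~\ref{as:model}(iv), both the supremum norm and the Lipschitz constant of $\phi_{i,j}$ are at most $C\|\alpha_i-\alpha_j\|$. By Assumption~\ref{as:model}(v) and \eqref{eq:dense}, the maximum over $l$ is at least $(\underline c-Ch_1)\|\alpha_i-\alpha_j\|$. Hence, for all $i,j$,
\begin{equation}\label{eq:equiv}
c\|\alpha_i-\alpha_j\|-Ch_2\le\hat d_{i,j}\le C\|\alpha_i-\alpha_j\|+Ch_2.
\end{equation}
Together, \eqref{eq:dense} and \eqref{eq:equiv} give $\hat h\le Ch$, and $\|\alpha_i-\alpha_j\|\le C\hat h$ for all $j\in\mathcal N_i$. A unit attached to a selected $\mathcal N_i$ is therefore within $2C\hat h$ of $\alpha_i$, which bounds the cell diameters.

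For small $c$, the number of other units within $ch_1$ of $\alpha_1$ is, given $\alpha_1$, binomial with mean at most $k/4$. It is below $k-1$ w.p.a.1. Then $\mathcal N_1$ contains a unit farther than $ch_1$ from $\alpha_1$, so $\hat h\ge c'h_1$. Since also $\hat h\ge h_2$, part (i) follows.

Given $\mathcal G_0$, Hoeffding's inequality shows that the treated share of a cell differs from its average propensity by more than $L^{-1/2}$ with probability at most $2e^{-2k/L}\le2N^{-2}$. A union bound, part (i), overlap and the Lipschitz property of $p$ give (ii).
\end{proof}

Write $\mathcal E_0\in\mathcal G_0$ for the event in part (i). On $\mathcal E_0$ we have $\|f(\lambda)\|\le Ch$ for all $\lambda$, so
\begin{equation}\label{eq:trace}
\|F\|_{\mathrm F}^2\le CT_0h^2,\qquad \tr K_\pi\le Ch^2\quad\text{for }\pi\in\{\bar\pi,\pi_t\}.
\end{equation}

The next lemma finds weights close to $a^0$ that have conditional mean exactly zero. Exactness matters because small biases would add up over the many cells.

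\begin{lemma}[Unbiased weights]\label{lem:oracle}
On $\mathcal E_0$ there is a $\mathcal G_0$-measurable $g\in\mathbb R^N$ with $\|g\|\le Ch\sqrt N$ such that $a^*=a^0-Qg$ satisfies
\[
\E\big[(\bmu(\lambda)'a^*)^2\mid\mathcal G_0\big]\le CNkh^2\qquad\text{for every }\lambda.
\]
\end{lemma}

\begin{proof}
All expectations in this proof are given $\mathcal G_0$. Let $\Pi$ project onto the vectors that sum to zero in each cell. Then $Q=\Pi Q\Pi$ and $a^0=\Pi a^0$. Since $n_{0,\cC}\le|\cC|$,
\[
v'Qv\ge\sum_{\cC}\frac1{|\cC|}\sum_{i<j\text{ in }\cC}(1-w_i)(1-w_j)(v_i-v_j)^2.
\]
Taking expectations gives $\E[Q]\succeq\underline c^2\Pi$.

For distinct $i,j\in\cC$, let $n_{i,j}$ count the controls in $\cC\setminus\{i,j\}$. If $w_i\ne w_j$, then $n_{0,\cC}=1+n_{i,j}$. Therefore
\[
a_i^0=\sum_{j\in\cC\setminus\{i\}}\frac{w_i-w_j}{1+n_{i,j}},\qquad
\E[a_i^0]=\sum_{j\in\cC\setminus\{i\}}(p_i-p_j)\,\E\Big[\frac1{1+n_{i,j}}\Big].
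\]
The first identity also holds in cells without controls. The count $n_{i,j}$ stochastically dominates a Binomial$(|\cC|-2,\underline c)$ variable, so the last expectation is at most $1/\{\underline c(|\cC|-1)\}$. Thus $|\E[a_i^0]|\le Ch$.

Let $g$ solve $\E[Q]g=\E[a^0]$ in the range of $\Pi$. Then $\|g\|\le Ch\sqrt N$ and $\E[a^*]=0$. The blocks $a^*_{\cC}$ are independent, each sums to zero, and $\|a^*_{\cC}\|_1\le2|\cC|+|\cC|^{1/2}\|g_{\cC}\|$. As $\bmu(\lambda)$ varies by at most $Ch$ within a cell,
\[
\E[(\bmu(\lambda)'a^*)^2]\le Ch^2\sum_{\cC}\E\|a^*_{\cC}\|_1^2\le Ch^2k(N+\|g\|^2)\le CNkh^2.\qedhere
\]
\end{proof}

\begin{lemma}[The history represents $\bar\pi$]\label{lem:dom}
W.p.a.1, $T_0K_{\bar\pi}\preceq4FF'+Ch^2L\,I$.
\end{lemma}

\begin{proof}
The projection $Q$ depends on the coins, so we first dominate it by a map that does not. Put $\delta=C_0h$, and choose a maximal $\delta$-separated set $\mathcal J$ of units using the unit factors alone. Let $Dv$ list the differences $v_i-v_j$ over all $i\le N$ and $j\in\mathcal J$ with $\|\alpha_i-\alpha_j\|\le2\delta$. By a volume comparison, each $i$ is paired with at most $5^d$ such $j$. So $D$ has at most $5^dN$ rows, and $\|D\bmu(\lambda)\|^2\le C_1Nh^2$ for a constant $C_1$.

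On $\mathcal E_0$, each cell $\cC$ lies within $2\delta$ of a single $j(\cC)\in\mathcal J$. A mean minimizes the sum of squared deviations, so
\[
\|Qv\|^2\le\sum_{\cC}\sum_{i\in\cC}(v_i-v_{j(\cC)})^2\le\|Dv\|^2\qquad\text{for all }v.
\]
Hence $Q=\Gamma D$ for a matrix $\Gamma$ with $\|\Gamma\|\le1$.

Now condition on the unit factors only. The matrices
\[
S_s=N^{-1}\mathbf 1\{s\in\mathcal T_2\}D\bmu(\lambda_s)\bmu(\lambda_s)'D',\qquad s\le T_0,
\]
are independent and have norm at most $C_1h^2$. Let $S$ be their sum and $\bar S$ its conditional mean. Put $J=\lceil16L\rceil$ and $\tau=JC_1h^2$. Append $J$ copies of $C_1h^2I$ to the $S_s$, and multiply each matrix on both sides by $(\bar S+\tau I)^{-1/2}$. The resulting matrices have norm at most $1/J$, and their means sum to $I$. By (C3), $S+\tau I\succeq(\bar S+\tau I)/2$ with probability at least $1-5^d/N$.

Thus $\bar S\preceq2S+\tau I$ w.p.a.1. The claim follows from $\Gamma\bar S\Gamma'=T_0K_{\bar\pi}/2$, $\Gamma S\Gamma'=FF'$ and $\Gamma\Gamma'\preceq I$.
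\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
For any sequence of $\mathcal G$-measurable matrices $W$ with $N$ columns, w.p.a.1,
\[
\|WE\|\le C\big(\|W\|_{\mathrm F}/\sqrt N+\nu\|W\|\big),\qquad
\|\off(E'E)\|\le C(\nu+\nu^2).
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal G$ and fix $S\succeq0$. For a unit vector $v$, the coordinates of $Uv$ are independent, centered and uniformly sub-Gaussian. The unit sphere of $\mathbb R^{|\mathcal T_2|}$ has a $1/4$-net with at most $9^{T_0}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Applying (C2) with $x=3T_0$ at each point gives, with probability at least $1-2(9e^{-3})^{T_0}$,
\[
\big\|U'SU-\E[U'SU\mid\mathcal G]\big\|\le C\big(\|S\|_{\mathrm F}\sqrt{T_0}+\|S\|T_0\big).
\]
The conditional mean is diagonal, with entries at most $C\tr S$. For the first claim take $S=QW'WQ$, for which $\tr S\le\|W\|_{\mathrm F}^2$ and $\|S\|_{\mathrm F}\le\|W\|\|W\|_{\mathrm F}$. For the second take $S=Q$, and note that deleting the diagonal removes the mean and at most doubles the norm.
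\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

We work on the event of Lemma~\ref{lem:cells}. Since $T_0\ge L^4$, we have $h\le CL^{-3/2}$. The penalty $\rho$ is within constant factors of $\nu^2/(h^2\sqrt L)+h^2L$. Using each term, and then their geometric mean, gives
\begin{equation}\label{eq:orders}
h^2L\le C\rho,\qquad \nu\le ChL^{1/4}\sqrt\rho\le C\sqrt\rho/L,\qquad \nu\le CL^{-1/4}\rho.
\end{equation}

\paragraph{Step 1: The normal equations.}
With $g$ and $a^*$ from Lemma~\ref{lem:oracle}, put $\theta=Qg/\sqrt N$, so that $\|\theta\|\le Ch$. Then
\[
y=F'\theta+e,\qquad e=e_1+e_2,\qquad e_1=M'a^*/N,\qquad e_2=U'a^0/N.
\]
Lemma~\ref{lem:oracle}, applied to each column of $M$, gives $\|e_1\|=O_p(\nu hL)$. Given $\mathcal G$, the coordinates of $e_2$ are independent and centered, with variances at most $C/N$ because $a^0$ is bounded. Hence $\|e\|=O_p(\nu)$. Next,
\[
G=F'F+F'E+E'F+Z,\qquad Z=\off(E'E)-\diag(F'F+2F'E).
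\]
Let $P$ project onto the column space of $F$, which has dimension at most $T_0$. Recall that the columns of $F$ have norm at most $Ch$. Lemma~\ref{lem:noise} and \eqref{eq:orders} give, w.p.a.1,
\begin{equation}\label{eq:noise}
\|PE\|\le C\nu,\qquad\|E\|\le C(1+\nu),\qquad
\|Z\|\le C(\nu+\nu^2+h^2)\le CL^{-1/4}\rho.
\end{equation}

\paragraph{Step 2: Consistency of the weights.}
Let $A=F'F+\rho I$. For every $v$,
\[
|v'(G+\rho I-A)v|\le2\|PE\|\|Fv\|\|v\|+\|Z\|\|v\|^2
\le\Big(\frac{\|PE\|}{\sqrt\rho}+\frac{\|Z\|}\rho\Big)v'Av.
\]
The factor in parentheses is $o_p(1)$, so $G+\rho I\succeq A/2$ w.p.a.1. Then $b$ is well defined, and
\[
\tfrac12b'Ab\le b'y\le(b'Ab)^{1/2}\big(\|\theta\|+\|e\|/\sqrt\rho\big).
\]
By \eqref{eq:orders} it follows that
\begin{equation}\label{eq:b}
\|Fb\|+\sqrt\rho\,\|b\|=O_p(hL^{1/4}),\qquad\|b\|=O_p(L^{-1/4}).
\end{equation}
Therefore $\|\hat a-a^0\|/\sqrt N=\|(F+E)b\|\le\|Fb\|+C(1+\nu)\|b\|=o_p(1)$, where we used $\nu\le C\sqrt\rho$. With Lemma~\ref{lem:cells}(ii), this proves the first claim.

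\paragraph{Step 3: The mean squared imbalance.}
Put $\Delta=\theta-(F+E)b$ and $B(\lambda)=\hat a'\bmu(\lambda)/N$, so that $B_t=B(\lambda_t)$. Since $\hat a=a^*+\sqrt N\Delta$ and $Q\Delta=\Delta$, we have $B(\lambda)=\bmu(\lambda)'a^*/N+f(\lambda)'\Delta$. For $\pi\in\{\bar\pi,\pi_t\}$, Lemma~\ref{lem:oracle} thus gives
\begin{equation}\label{eq:split}
\int B^2\,\mathrm d\pi\le O_p(kh^2/N)+2\|K_\pi^{1/2}\Delta\|^2.
\end{equation}

Let $r=E'Fb+Zb$ and $H=FF'+\rho I$. The equation $(G+\rho I)b=y$ reads $F'\Delta=\rho b+r-e$. Multiplying by $F$ and substituting $Fb=\theta-Eb-\Delta$ yields the identity
\begin{equation}\label{eq:key}
\Delta=\rho H^{-1}(\theta-Eb)+H^{-1}F(r-e_1-e_2).
\end{equation}
By \eqref{eq:orders}--\eqref{eq:b},
\[
\|r\|\le\|PE\|\|Fb\|+\|Z\|\|b\|=O_p(h\sqrt\rho),\qquad\|e_1\|=O_p(h\sqrt\rho).
\]
By \eqref{eq:trace} and \eqref{eq:orders},
\[
\E\big[\|H^{-1/2}Fe_2\|^2\mid\mathcal G\big]\le\frac{C\|F\|_{\mathrm F}^2}{N\rho}\le\frac{C\nu^2h^2}\rho\le Ch^2\rho.
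\]
As $\|H^{-1/2}F\|\le1$, we obtain $\|H^{-1/2}F(r-e)\|=O_p(h\sqrt\rho)$.

Suppose now that $K_\pi\preceq\beta^2H$ w.p.a.1 for some $\mathcal G_0$-measurable $\beta>0$, that is, $\|K_\pi^{1/2}H^{-1/2}\|\le\beta$. The $\mathcal G$-measurable matrix $W=\rho K_\pi^{1/2}H^{-1}$ then satisfies $\|W\|\le\beta\sqrt\rho$ and $\|W\|_{\mathrm F}^2\le\tr K_\pi\le Ch^2$. Lemma~\ref{lem:noise}, \eqref{eq:orders} and \eqref{eq:b} give
\[
\|WEb\|\le C\big(h/\sqrt N+\nu\beta\sqrt\rho\big)\|b\|=O_p\big(h/\sqrt N+\beta h\sqrt\rho\big).
\]
So, by \eqref{eq:key},
\[
\|K_\pi^{1/2}\Delta\|\le\|W\|\|\theta\|+\|WEb\|+\beta\|H^{-1/2}F(r-e)\|
=O_p\big(h/\sqrt N+\beta h\sqrt\rho\big).
\]
Inserting this in \eqref{eq:split} gives
\begin{equation}\label{eq:mse}
\int B^2\,\mathrm d\pi=O_p\big(kh^2/N+\beta^2h^2\rho\big),\qquad\text{where }kh^2\to0.
\end{equation}

\paragraph{Step 4: Period $t$.}
First take $\pi=\pi_t$. By \eqref{eq:trace}, $K_{\pi_t}\preceq Ch^2I\preceq(Ch^2/\rho)H$, so \eqref{eq:mse} holds with $\beta^2=Ch^2/\rho$. Since $\lambda_t$ is independent of $\mathcal F$, Markov's inequality given $\mathcal F$ yields $B_t=o_p(N^{-1/2})+O_p(h^2)$.

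Next take $\pi=\bar\pi$. By Lemma~\ref{lem:dom} and \eqref{eq:orders}, we may use $\beta^2=C/T_0$. Thus
\[
\int B^2\,\mathrm d\bar\pi=O_p(q_N^2),\qquad
q_N^2=\frac{kh^2+L^{-1/2}}N+\frac{h^4L}{T_0}.
\]
For any $x_N\to\infty$, the $\mathcal F$-measurable set $\Lambda_N=\{\lambda:|B(\lambda)|>x_Nq_N\}$ has $\bar\pi(\Lambda_N)\to_p0$. Choose a deterministic $\varepsilon_N\to0$ with $\bar\pi(\Lambda_N)\le\varepsilon_N$ w.p.a.1. Assumption~\ref{as:time} implies $\sup\{\pi_t(\Lambda):\bar\pi(\Lambda)\le\varepsilon_N\}\to0$. Hence $\Prob(\lambda_t\in\Lambda_N)=\E[\pi_t(\Lambda_N)]\to0$. As $x_N$ was arbitrary, $B_t=O_p(q_N)$, which proves the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:clt}}

In case (a), $\sqrt Nh^2\to0$. In case (b),
\[
\frac{Nh^4L}{T_0}\le C\Big(\frac{N^{1-4/d}L^{1+8/d}}{T_0}+\frac{NL^3}{T_0^3}\Big)\to0.
\]
In both cases Theorem~\ref{thm:rate} gives $B_t=o_p(N^{-1/2})$. W.p.a.1 every treated unit has $\hat a_i=a_i^\circ=1$, and then
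\[
\frac{N_1}N(\hATT-\ATT)=\frac{\bar p}N\sum_i\psi_i+\frac1N\sum_i(\hat a_i-a_i^\circ)u_{i,t}+B_t.
\]
Given $(\mathcal F,\lambda_t)$, the middle term is centered, with variance at most $C\|\hat a-a^\circ\|^2/N^2=o_p(1/N)$. Also $N_1/N-\bar p\to_p0$. Assumption~\ref{as:id} gives $\E_t[\psi_i]=0$, so $N^{-1/2}\sum_i\psi_i=O_p(1)$. The linear expansion follows.

We may assume $\epsilon\le1$. Given $\lambda_t$, the Berry--Esseen theorem bounds the Kolmogorov distance between $(NV_t)^{-1/2}\sum_i\psi_i$ and $N(0,1)$ by $CN^{-\epsilon/2}\E_t|\psi_i|^{2+\epsilon}$. The expectation of this bound tends to zero.

It remains to treat $\hat V_t$. The expression squared in its definition differs from $\bar p\psi_i$ by
\[
(\hat a_i-a_i^\circ)u_{i,t}+\hat a_i(\mu_{i,t}-\hat\mu_i)-w_i(\hATT-\ATT).
\]
By Lemma~\ref{lem:cells}, $\E[(\mu_{i,t}-\hat\mu_i)^2\mid\mathcal F,\lambda_t]\le C(h^2+1/k)$ for all $i$, w.p.a.1. Moreover $\|\hat a\|^2/N=O_p(1)$. By Theorem~\ref{thm:rate} and Markov's inequality, the sample mean square of each of the three terms is therefore $o_p(1)$. The moment bound gives $V_t=O_p(1)$ and, by the law of large numbers given $\lambda_t$, $N^{-1}\sum_i\psi_i^2-V_t\to_p0$. Since $V_t\ge\underline c$, we conclude that $\hat V_t/V_t\to_p1$. Slutsky's lemma completes the proof.\qed

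\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We build a weak factor that is correlated with selection, and show that the data cannot reveal whether it is active in period $t$.

\paragraph{An information bound.}
A \emph{sign} is a random variable with values in $\{-1,1\}$. The Kullback--Leibler divergence of a sign with mean $m$ from a fair sign is at most $m^2$. Let $\xi\in[-1,1]$ be random, and let $S=(S_l)$ be finitely many signs that are independent given $\xi$ and a $\sigma$-field $\mathcal X$. Their number may be $\mathcal X$-measurable. Then
\begin{equation}\label{eq:info}
\E\big[\E[\xi\mid\mathcal X,S]^2\big]\le\E\big[\E[\xi\mid\mathcal X]^2\big]
+2\,\E\sum_l\E[S_l\mid\xi,\mathcal X]^2.
\end{equation}
Indeed, the left side minus the first term on the right equals $\E(\E[\xi\mid\mathcal X,S]-\E[\xi\mid\mathcal X])^2$. By Pinsker's inequality this is at most twice the mutual information of $\xi$ and $S$ given $\mathcal X$. That information is at most the expected divergence of the law of $S$ given $(\xi,\mathcal X)$ from the law of independent fair signs.

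\paragraph{The models.}
Let $\alpha_i$ be uniform on $[-1,1]^d$. Below we choose sequences $\eta\to0$ and $R\to\infty$, and a possibly random function $z$ on the cube, every realization of which satisfies
\begin{equation}\label{eq:z}
|z|\le1,\qquad z\text{ is }(C/\eta)\text{-Lipschitz},\qquad\int z=0,\qquad\int z^2\ge c.
\end{equation}
Put $\sigma=R/(\eta\sqrt N)$. Our choices will ensure $\sigma\le\eta$. The time factors are i.i.d., taking the values $0$ and $\star$ with probability $1/3$ each, and the values $1,\dots,d$ with probability $1/(3d)$ each. Set
\[
p(\alpha)=\frac{1+\eta z(\alpha)}2,\qquad\mu(\alpha,0)=0,\qquad
\mu(\alpha,\star)=\frac{\sigma z(\alpha)}{1-\eta z(\alpha)},\qquad\mu(\alpha,j)=\alpha^{(j)},
\]
where $\alpha^{(j)}$ is the $j$th coordinate. Untreated outcomes are $N(\alpha_i^{(j)},1)$ when $\lambda_s=j\in\{1,\dots,d\}$. Otherwise they are signs with mean $\mu(\alpha_i,\lambda_s)$. Treated outcomes are fair signs. Given the factors and $z$, all potential outcomes and treatments are independent.

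These models belong to $\mathcal P_N$. The Lipschitz bounds follow from \eqref{eq:z} and $\sigma\le\eta$. For Assumption~\ref{as:model}(v), the choice $\alpha=(\alpha'-\alpha'')/\|\alpha'-\alpha''\|$ gives the lower bound $\{1/(3d)-C\sigma\}\|\alpha'-\alpha''\|$. The noise in the treated outcomes gives $V_t\ge1$. The other conditions are immediate.

If $\lambda_t=0$, then $\ATT=0$. If $\lambda_t=\star$, then $\bar p=1/2$ and $\int z=0$ give
\[
\ATT=-\frac\sigma{2^d}\int\frac{(1+\eta z)z}{1-\eta z}
=-\frac{2\sigma\eta}{2^d}\int\frac{z^2}{1-\eta z}\le-\frac{c_1R}{\sqrt N}
\]
for a constant $c_1>0$. Let $\Prob_0$ and $\Prob_\star$ be the laws of the data and the pre-treatment time factors in these two cases, averaged over $z$. Consider the event $\{\sqrt N\tilde\tau\le-c_1R/2\}$ under $\Prob_0$ and its complement under $\Prob_\star$. This shows that $\sqrt N|\tilde\tau-\ATT|\ge c_1R/2$ has probability, averaged over $z$, at least $\{1-\mathrm{TV}(\Prob_\star,\Prob_0)\}/3$. It therefore suffices to prove $\KL(\Prob_\star\|\Prob_0)\to0$ and to take $M_N=c_1R/2$.

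\paragraph{Reduction to one unit.}
From now on, expectations are given $\lambda_t=\star$. Let $\mathcal H_i$ be generated by all pre-treatment outcomes and time factors and by $(w_j,Y_{j,t})_{j\ne i}$. Put $m_i=\E[z(\alpha_i)\mid\mathcal H_i]$. Since $(1-p)\mu(\cdot,\star)=\sigma z/2$, Bayes' rule gives
\[
\E[Y_{i,t}\mid\mathcal H_i,w_i=0]=\frac{\sigma m_i}{1-\eta m_i}.
\]
The pre-treatment variables and the treatments have the same law under $\Prob_0$ and $\Prob_\star$. Under $\Prob_0$, the period-$t$ outcomes are fair signs independent of each other and of everything else. Reveal them one at a time. Treated units contribute no divergence. For controls, Jensen's inequality lets us enlarge the conditioning information to $(\mathcal H_i,w_i)$. The chain rule then gives
\begin{equation}\label{eq:kl}
\KL(\Prob_\star\|\Prob_0)\le4\sigma^2\sum_{i=1}^N\E[m_i^2].
\end{equation}
Enlarging $\mathcal H_i$ can only increase $\E[m_i^2]$.

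\paragraph{Case 1: $T_0=o(N^{1/3}L^{-2/3})$.}
Put $T=\max\{T_0,\lceil N^{1/4}\rceil\}$ and $\eta=(4TL)^{-1/2}$. Then $T/(N\eta^4)\to0$. Let $R\to\infty$ so slowly that
\[
NT\sigma^4=R^4T/(N\eta^4)\to0.
\]
This also gives $\sigma^2/\eta^2=R^2/(N\eta^4)\to0$. Fix a smooth, even, nonzero $\varphi:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$. Let $z(x)=\varphi(x)\sin(x/\eta)$, viewed as a function of $x=\alpha^{(1)}$. It satisfies \eqref{eq:z}.

As $z$ is not random, only the outcomes of unit $i$ in periods with $\lambda_s\in\{1,\star\}$ carry information on $z(\alpha_i)$. Add observations so that exactly $T$ are of type $1$. Their average $X\sim N(\alpha_i^{(1)},1/T)$ is sufficient for them. Those of type $\star$ are at most $T$ signs, with means bounded by $2\sigma$. By \eqref{eq:info},
\[
\E[m_i^2]\le\E\big[\E[z(\alpha_i)\mid X]^2\big]+8T\sigma^2.
\]

We show that the first term is at most $C/N$. By Jensen's inequality and the support of $\varphi$, the event $|X|>1$ contributes at most $2e^{-T/8}$. On $[-1,1]$ the density of $X$ is at least $1/6$. This range therefore contributes at most $C\|z*\phi_T\|_{L^2}^2$, where $\phi_T$ is the $N(0,1/T)$ density. Apply Plancherel's identity and split the integral at $|\omega|=1/(2\eta)$:
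\[
\|z*\phi_T\|_{L^2}^2=\frac1{2\pi}\int|\hat z(\omega)|^2e^{-\omega^2/T}\,\mathrm d\omega
\le Ce^{-1/(4\eta^2T)}+C\int_{|\omega|\ge1/(2\eta)}|\hat\varphi(\omega)|^2\,\mathrm d\omega.
\]
For the low frequencies we used $|\hat z(\omega)|\le|\hat\varphi(\omega-1/\eta)|+|\hat\varphi(\omega+1/\eta)|$. The first term equals $C/N$. Since $\varphi$ is smooth, the second is at most $C\eta^8\le CT^{-4}\le C/N$. By \eqref{eq:kl}, $\KL(\Prob_\star\|\Prob_0)\le C(\sigma^2+NT\sigma^4)\to0$.

\paragraph{Case 2: $T_0=o(N^{1-4/d})$.}
Put $\eta=1/\lceil(R^3N)^{1/d}\rceil$, and let $R\to\infty$ so slowly that
\[
NT_0\sigma^4=\frac{R^4T_0}{N\eta^4}\le CR^{4+12/d}\frac{T_0}{N^{1-4/d}}\to0.
\]
Again $\sigma/\eta\to0$. Divide $[-1,1]^d$ into $\eta^{-d}$ cubes with side $2\eta$ and centers $x_l$. Fix a smooth, odd, nonzero $\chi$ supported in $(-1,1)^d$ with $|\chi|\le1$. Set
\[
z(\alpha)=\sum_l\xi_l\,\chi\big((\alpha-x_l)/\eta\big),
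\]
where the $\xi_l$ are independent fair signs. Every realization satisfies \eqref{eq:z}.

Let $\xi$ be the sign of the cube containing $\alpha_i$, and let $n$ count the other units in that cube. Then $\E[n]\le N\eta^d\le R^{-3}$. Let $\mathcal X$ contain all factors, all treated potential outcomes, all data from other cubes, and all pre-treatment outcomes from periods with $\lambda_s\ne\star$. Then $\E[\xi\mid\mathcal X]=0$.

The rest of $\mathcal H_i$ is determined by $\mathcal X$ and two groups of signs, which are independent given $(\xi,\mathcal X)$. The first has at most $(n+1)T_0$ pre-treatment outcomes, with means bounded by $2\sigma$. The second has the $2n$ variables $2w_j-1$ and $Y_{j,t}(0)$ of the other units in the cube, with means bounded by $2\eta$. Now $z(\alpha_i)$ equals $\xi$ times an $\mathcal X$-measurable number in $[-1,1]$, so \eqref{eq:info} gives
\[
\E[m_i^2]\le C\big(T_0\sigma^2+\eta^2R^{-3}\big).
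\]
By \eqref{eq:kl}, $\KL(\Prob_\star\|\Prob_0)\le C(NT_0\sigma^4+1/R)\to0$.\qed

\paragraph{Verification of Remark~\ref{rem:drop}.}
Let the pre-treatment time factors be uniform on $\{1,\dots,d\}$, and let $\lambda_t$ be uniform on $\{0,\star\}$. The history then has no period of type $\star$, so the terms $T\sigma^2$ and $T_0\sigma^2$ disappear from the bounds on $\E[m_i^2]$. The only constraint left on $R$ is $\sigma\le\eta$, that is, $R\le\eta^2\sqrt N$. This permits $R\to\infty$ in Case 1 if $T_0=o(\sqrt N/L)$, and in Case 2 if $d\ge5$.

\subsection{Concentration Inequalities}\label{app:conc}

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{Bernstein} \citep[Theorem 2.8.1]{Vershynin}. Let $X_1,\dots,X_n$ be independent and centered, with sub-exponential norms at most $b_0$. For an absolute constant $c$ and all $x>0$,
\[
\Prob\Big(\Big|\frac1n\sum_jX_j\Big|\ge x\Big)\le2\exp\{-cn\min(x^2/b_0^2,\,x/b_0)\}.
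\]

\item \emph{Hanson--Wright} \citep[Theorem 1.1]{RV}. Let $X$ have independent centered coordinates with sub-Gaussian norms at most $b_0$. For an absolute constant $C$, every fixed square matrix $S$ and all $x>0$,
\[
\Prob\Big(|X'SX-\E[X'SX]|>Cb_0^2\big(\|S\|_{\mathrm F}\sqrt x+\|S\|x\big)\Big)\le2e^{-x}.
\]

\item \emph{Matrix Chernoff} \citep[Theorem 1.1]{Tropp}. Let $S_j$ be finitely many independent positive semidefinite $n\times n$ matrices with $\|S_j\|\le b_0$ and $\sum_j\E[S_j]=I$. Then $\sum_jS_j\succeq I/2$ with probability at least $1-ne^{-1/(8b_0)}$.
\end{enumerate}

\end{document}
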